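\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\poly}{\mathsf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}

\title{\textbf{Transformers Trained by Stochastic Gradient Descent Learn Linear Models In-Context from Polynomially Many Prompts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single linear self-attention layer can be trained to solve regression problems in-context. Zhang, Frei and Bartlett proved this for gradient flow on the population loss, with Gaussian prompts and a balanced initialization whose off-diagonal blocks are zero. They asked whether it remains true for stochastic gradient descent (SGD) with finite step sizes and for more general initializations.

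We show that it does. We train all weights by plain SGD, with one new prompt per step. From \emph{every} nonzero initialization in a small ball, and from a neighborhood of every initialization covered by their theorem, the iterates converge to a global minimum with high probability. The first statement is false for gradient flow, and our proof uses the sampling noise. The number of prompts needed is polynomial in the dimension and the conditioning. After $n$ prompts, the leading term of the excess loss of the averaged iterate equals that of least squares on the model linearized at the optimum. For Gaussian prompts this term is $O(L_*d^2/n)$ for every covariance and prompt length, where $L_*$ is the optimal loss. The theorem holds for general prompt distributions that are symmetric in the sign of the labels, under moment and nondegeneracy conditions.
\end{abstract}

\section{Introduction}

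A transformer learns \emph{in-context} when it predicts the label of a query from the labeled examples in its prompt, with its weights held fixed. Garg et al.~\cite{garg} observed that this ability emerges from training on random regression tasks. Later work gave weights for which one linear self-attention (LSA) layer performs a gradient step on the prompt~\cite{oswald}, and showed that a preconditioned step minimizes the training loss~\cite{ahn,mahankali}.

Zhang, Frei and Bartlett~\cite[Theorem 4.1]{zfb} proved that gradient flow finds such a minimizer, although the loss is non-convex. Their result needs infinitely many prompts and infinitesimal steps. It also needs two exact identities at initialization: the off-diagonal blocks of the weights vanish, and the two weight matrices have equal norms. The flow preserves both identities, and the proof rests on them. A single stochastic gradient step destroys both. They left SGD and other initializations open. Wu et al.~\cite{wu} analyzed SGD after replacing the layer by a linearly parameterized model, and left the attention parameterization open.

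In this work we study SGD on the non-convex model itself. We make the following contributions.
\begin{itemize}
\item We prove that SGD on all weights converges to a global minimum with high probability, using polynomially many prompts. The algorithm has no projection, clipping, regularization or injected noise.
\item We allow every sufficiently small nonzero initialization, including ones from which gradient flow fails, as well as a neighborhood of each initialization in~\cite[Theorem 4.1]{zfb}.
\item We bound the excess loss of the averaged iterate by $V/(2n)+O(n^{-11/10})$, where $V/(2n)$ is the first-order error of least squares on the linearized model.
\item We replace Gaussian linear tasks by sign-symmetric prompt distributions. These may have non-Gaussian or dependent covariates, random covariances, and noisy or nonlinear labels.
\end{itemize}

\section{Additional Related Work}

The closest works are~\cite{zfb} and~\cite{wu}. The objective in~\cite{wu} is convex, and the excess loss there is $\widetilde O(d^2/n)$ in the worst case. That bound has a much shorter burn-in than ours and adapts to a decaying spectrum, but it does not apply to the attention weights. Gradient flow from structured initializations has been studied for mixtures of regressions~\cite{jin}, for several heads~\cite{yedi}, and for softmax attention with long prompts~\cite{boursier}. Goel et al.~\cite{goel} obtain global convergence for softmax attention with a preconditioned algorithm. Yau et al.~\cite{yau} learn linear attention in polynomial time by regression in a lifted feature space.

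Several of our tools come from elsewhere. Small initialization is known to mimic the power method~\cite{stoger}, and stochastic power iterations are analyzed in~\cite{desa,jain}. That noise repels iterates from saddle points goes back at least to~\cite{pemantle}. Elkabetz and Cohen~\cite{elkabetz} compare gradient descent with gradient flow through the negative curvature integrated along the flow, and obtain efficient convergence for linear networks with whitened data. We follow this strategy. Our main new estimate, Lemma~\ref{lem:flow}, shows that the integral is only logarithmic in the conditioning, without whitening. Its proof uses the time-warped mirror flow description of linear networks~\cite{azulay}. For convex quadratics, path length bounds that are logarithmic in the conditioning appear in~\cite{gupta}. Our final, local step adapts the averaging argument of~\cite{polyak}. Local results near manifolds of minimizers are given in~\cite{fehrman,dereich}.

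\section{Preliminaries}

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\ip\cdot\cdot$ for its inner product, and $\|\cdot\|_{op}$ for the operator norm. For random variables, $\|\cdot\|_{L^p}$ is the $L^p$ norm and $\sd$ is the standard deviation. We put $\log_+=\max(\log,0)$.

\subsection{Linear self-attention networks}

A training example consists of pairs $(x_i,y_i)\in\R^d\times\R$ for $i\le N$, a query $x$, and its label $y$. As in~\cite{zfb}, set
\[
E=\begin{pmatrix}x_1&\cdots&x_N&x\\ y_1&\cdots&y_N&0\end{pmatrix},\qquad
Z=\frac{EE^\top}{N}=\begin{pmatrix}S&m\\ m^\top&q\end{pmatrix},
\]
so that $m=\frac1N\sum_i y_ix_i$ and $q=\frac1N\sum_i y_i^2$. The prediction is the bottom-right entry of $E+W^{PV}ZW^{KQ}E$. It depends on the last row $v^\top=(a^\top,b)$ of $W^{PV}$ and the first $d$ columns $K=\binom{A}{c^\top}$ of $W^{KQ}$, where $a,c\in\R^d$, $b\in\R$ and $A\in\R^{d\times d}$. All other entries have zero gradient. With $\theta=(a,b,A,c)$, the prediction is
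\begin{equation}\label{eq:model}
f_\theta=v^\top ZKx=m^\top(bA+ac^\top)x+a^\top SAx+bq\,c^\top x=\tfrac12\theta^\top Q\theta,
\end{equation}
where the last equality defines a random symmetric matrix $Q$. Both $\|Q\|_{op}$ and $|y|$ are at most $X:=|y|+\|Z\|_{op}\|x\|$. The population loss is $L(\theta)=\frac12\E(f_\theta-y)^2$, and $L_*$ is its infimum.

\subsection{Prompt distributions}

For $M\in\R^{d\times d}$ let
\[
F(M)=\tfrac12\E(m^\top Mx-y)^2=F(0)-\ip CM+\tfrac12\ip M{\cH M},
\]
where $C=\E[y\,mx^\top]$ and $\cH M=\E[(m^\top Mx)mx^\top]$. Let $M_*$ minimize $F$, and put
\[
f_*=m^\top M_*x,\qquad \rho=\|C\|,\qquad \gamma=1-\|C\|_{op}/\rho .
\]
For a matrix $B$ and $\xi=(D,\alpha,\chi)\in\R^{d\times d}\times\R^d\times\R^d$, define
\[
\phi_B(\xi)=m^\top Dx+\alpha^\top SBx+q\,\chi^\top x .
\]
This is the derivative of \eqref{eq:model} in $(A,a,c)$ at $\theta=(0,1,B,0)$.

\begin{assumption}[Prompt distribution]\label{ass}
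For some $R\ge2$ the following hold.
\begin{enumerate}
\item[(i)] Negating all of $y_1,\dots,y_N,y$ at once preserves the law of an example.
\item[(ii)] $\|X\|_{L^{16}}\le R$ and $\rho\ge1/R$.
\item[(iii)] For all $\xi$, $\|\phi_{M_*}(\xi)\|_{L^2}\ge\|\xi\|/R$ and $\sd(y\,\phi_C(\xi))\ge\|\xi\|/R$.
\end{enumerate}
\end{assumption}

It follows that $\rho\le R^2$ and that the spectrum of $\cH$ lies in $[R^{-2},R^2]$. Hence $M_*=\cH^{-1}C$ and $R^{-3}\le\|M_*\|\le R^4$. Write $\phi_{M_*}(\xi)=\ip\varphi\xi$, and define
\[
b_*=\|M_*\|^{1/2},\quad \theta_*=(0,b_*,M_*/b_*,0),\quad \Sigma=\E\varphi\varphi^\top,\quad V=\E\big[(y-f_*)^2\varphi^\top\Sigma^{-1}\varphi\big].
\]

\subsection{Training procedure}

At step $t\ge1$ we draw an independent example, and let $g_t(\theta)=(f_\theta-y)Q\theta$ be the gradient of its loss. For a parameter $t_0$, SGD is
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta_tg_t(\theta_{t-1}),\qquad \eta_t=(t+t_0)^{-2/3}.
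\end{equation}
The averaged iterate is $\bar\theta_n=\frac1{n-l}\sum_{t=l}^{n-1}\theta_t$, where $l=\lceil n^{9/10}\rceil$. We also use the set of balanced, block-diagonal weights
\[
\cB=\{\theta\ne0:\ a=c=0,\ |b|=\|A\|,\ L(\theta)\le L(0)\}.
\]

\section{Main results}

Section~\ref{sec:general} states the convergence theorem. Section~\ref{sec:examples} applies it to the setting of~\cite{zfb} and then to other prompt distributions.

\subsection{Convergence of SGD and excess loss}\label{sec:general}

\begin{theorem}[Convergence, limits and rates]\label{thm:main}
There is an absolute constant $k$ with the following property. Suppose that Assumption~\ref{ass} holds, that $t_0\ge R^k$, and that either
\begin{enumerate}
\item[(a)] $\gamma\ge1/R$ and $0<\|\theta_0\|\le t_0^{-34/\gamma}$, or
\item[(b)] $\|\theta_0-\vartheta\|\le t_0^{-1/15}\|\vartheta\|$ for some $\vartheta\in\cB$.
\end{enumerate}
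Then, on an event $\cG$ of probability at least $1-t_0^{-1/k}$, the iterates \eqref{eq:sgd} converge to a global minimizer of $L$. The limit has $a=c=0$ and $bA=M_*$, and lies within $t_0^{-1/k}$ of $\theta_*$ or $-\theta_*$. Moreover, for every
\[
n\ge\Big[R^k\big(t_0+\log_+^3(1/\|\theta_0\|)\big)\Big]^{10/9}
\]
we have
\begin{equation}\label{eq:rates}
\E\big[(L(\theta_n)-L_*)\one_\cG\big]\le\frac{R^k}{n^{2/3}},\qquad
\E\big[(L(\bar\theta_n)-L_*)\one_\cG\big]\le\frac V{2n}+\frac{R^k}{n^{11/10}}.
\end{equation}
\end{theorem}

We make three remarks. First, $t_0=(R/\delta)^k$ gives failure probability at most $\delta$. By Markov's inequality, excess loss $\varepsilon$ is then reached with probability $1-2\delta$ from a number of prompts polynomial in $R$, $1/\delta$, $1/\varepsilon$ and $\log_+(1/\|\theta_0\|)$. The radius in (a) is inverse polynomial when $\gamma$ is bounded below. In general it is exponentially small in $1/\gamma$, but only its logarithm enters the number of prompts.

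Second, the initialization is deterministic, and (a) has no exceptional directions. This fails for gradient flow and for gradient descent on $L$. By Assumption~\ref{ass}(i), $L$ is invariant under $(b,A)\mapsto(-b,-A)$, so these methods never leave the subspace $b=0$, $A=0$. There $L=F(ac^\top)$, which is bounded away from $L_*$ whenever $M_*$ has rank at least two.

Third, $V/(2n)$ is the classical first-order excess loss of least squares with the features $\varphi$. To leading order, non-convexity therefore costs nothing. The proof gives a two-sided expansion, \eqref{eq:expansion}, with this leading term.

\subsection{Gaussian prompts and other distributions}\label{sec:examples}

\begin{proposition}[Gaussian prompts]\label{prop:gauss}
Let $d\ge2$, $N\ge1$ and $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$. Let $w\sim\mathsf N(0,I)$ and $x_1,\dots,x_N,x\sim\mathsf N(0,\Lambda)$ be independent, with $y_i=w^\top x_i$ and $y=w^\top x$. Put $\Gamma=(1+\frac1N)\Lambda+\frac{\tr\Lambda}NI$. Then Assumption~\ref{ass} and $\gamma\ge1/R$ hold with $R=(d\kappa)^{O(1)}$, uniformly in $N$, and
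\[
M_*=\Gamma^{-1},\qquad \gamma=1-\|\Lambda^2\|_{op}/\|\Lambda^2\|,\qquad V\le2\cdot3^9\,d(d+2)L_*.
\]
Moreover, $(0,\sigma,\sigma\Theta\Theta^\top,0)\in\cB$ whenever $\|\Theta\Theta^\top\|=1$ and $0<\sigma^2\|\Gamma\|_{op}\le2$.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. Theorem 4.1 of~\cite{zfb} treats the initializations in the last sentence under the stronger condition $\sigma^2\|\Gamma\|_{op}\sqrt d<2$, and its limit is $\theta_*$. SGD converges to exactly the same predictor $m^\top\Gamma^{-1}x$. The results of~\cite{zfb} on new tasks and distribution shifts therefore hold for its limit.

Assumption~\ref{ass} holds far more widely. Suppose that (i) holds, $X\in L^{16}$ and $C\neq0$. Suppose also that the example has a density, or that the labels are $w^\top x_i$ and $w^\top x$ and $(x_1,\dots,x_N,x,w)$ has a density. The three terms of $\phi_B(\xi)$ have different degrees in the labels, so $\phi_B(\xi)$ is a nonzero polynomial when $B\ne0$ and $\xi\ne0$. Then $y\phi_B(\xi)$ is nonconstant, and compactness of the unit sphere gives (iii) for some $R$. Also, $\gamma>0$ exactly when $C$ has rank at least two. For example, for $d\ge2$ this covers Gaussian prompts whose covariance $\Lambda_\tau\succ0$ is random with enough moments. There $C=\E\Lambda_\tau^2$, and $\Lambda_\tau$ need not be diagonal, as it is in~\cite{zfb}.

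\section{Proof ideas}

We reduce Theorem~\ref{thm:main} to five lemmas, which are proved in Appendix~\ref{app:main}. Put $\eta=t_0^{-2/3}$, so that $\eta_t\le\eta$ and $\sum_t\eta_t^2\le3\eta^{1/2}$.

The symbol $\poly$ denotes $R^j$ for an absolute constant $j$ that may change between occurrences, and $\alpha\lesssim\beta$ means $\alpha\le\poly\beta$. An event is \emph{likely} if its complement has probability $\lesssim\eta^\epsilon$ for an absolute $\epsilon>0$. The constant $k$ is chosen last. Thus each of the finitely many quantities $\poly\eta^\epsilon$ and $\poly\eta^\epsilon\log(1/\eta)$ below is as small as we need.

\subsection{Structure of the loss}

The first lemma uses the parity argument familiar from~\cite{ahn,mahankali,zfb}. Let $J$ be the reflection $(v,K)\mapsto(v,-K)$.

\begin{lemma}\label{lem:structure}
We have $JQJ=-Q$, $\theta^\top QJ\theta=0$, $\E[(y-f_*)Q]=0$ and $L(\theta)-L_*=\frac12\E(f_\theta-f_*)^2$. If $\vartheta=(0,b,A,0)$ and $G=C-\cH(bA)$, then for all $\theta'=(a',b',A',c')$,
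\begin{gather}
\E[(y-f_\vartheta)f_{\theta'}]=\ip G{b'A'+a'c'^\top},\label{eq:corr}\\
\nabla^2L(\theta')\succeq-\Big(\|G\|+R^2\|\theta'-\vartheta\|\,\|\theta'+\vartheta\|\Big)I.\label{eq:hess}
\end{gather}
Gradient flow from $\vartheta$ keeps $a=c=0$ and satisfies $\dot A=bG$ and $\dot b=\ip AG$.
\end{lemma}

\subsection{Alignment near the origin}

Near the origin, SGD is close to a stochastic power iteration with the matrices $Y=yQ$. By \eqref{eq:corr}, $\theta^\top(\E Y)\theta=2b\ip CA+2a^\top Cc$. Thus $\E Y$ has top eigenvalue $\rho$, with unit eigenvector
\[
u=2^{-1/2}(0,1,C/\rho,0),
\]
and its other eigenvalues lie in $[-\rho,(1-\gamma)\rho]$. The initialization may be orthogonal to $u$, so the noise has to create this component. At $\theta_0\propto Ju$ even the noise is orthogonal to $u$, and we need two rounds of anti-concentration.

\begin{lemma}\label{lem:align}
Under (a), it is likely that there are $n\le t_0$ and $\vartheta\in\cB$ with $\|\vartheta\|\ge\eta^3\|\theta_0\|$ and $\|\theta_n-\vartheta\|\le2\eta^{1/10}\|\vartheta\|$.
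\end{lemma}

\subsection{Stability of gradient flow}

By \eqref{eq:hess}, small perturbations of a trajectory in $\cB$ grow by at most $\exp\int\|G\|$, in every direction. Combining this with the convergence rate of the flow gives a factor $\exp(\poly)$, which would force exponentially small steps. The next lemma gives a polynomial factor.

\begin{lemma}\label{lem:flow}
Let $\vartheta(s)$ be gradient flow from $\vartheta(0)\in\cB$ with $b(0)>0$, and let
\[
\Phi(s)=\|\vartheta(0)\|\exp\int_0^s\|G\|.
\]
Then $\|\vartheta(s)\|\le\Phi(s)\lesssim1$ for all $s$. Moreover, there are $s_0\lesssim1+\log_+(1/\|\vartheta(0)\|)$ and $\nu\gtrsim1$ such that $\int_0^{s_0}\Phi^2\lesssim1$ and $\|\vartheta(s)-\theta_*\|\lesssim e^{-\nu(s-s_0)}$ for $s\ge s_0$.
\end{lemma}

The gradient noise is proportional to $\|\theta\|$. Measuring the error in units of $\Phi$ therefore gives a guarantee that is uniform in the initial scale.

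\begin{lemma}\label{lem:track}
Start SGD at a step $n\le t_0$ from a point with $\|\theta_n-\vartheta\|\le2\eta^{1/10}\|\vartheta\|$, where $\vartheta\in\cB$. It is likely that $\min_\pm\|\theta_{n'}\pm\theta_*\|\le\eta^{1/25}$ for some $n'\lesssim t_0+\log_+^3(1/\|\vartheta\|)$.
\end{lemma}

\subsection{PL inequality and local convergence}

Near $\theta_*$, the minimizers form a curve and a Polyak--\L ojasiewicz (PL) inequality holds in the full parameter space. Motion along the curve is controlled by the imbalance $\|K\|^2-\|v\|^2$, which changes only at second order in the step size.

\begin{lemma}\label{lem:local}
Start SGD at a step $n'$ from a point with $\|\theta_{n'}-\theta_*\|\le\eta^{1/25}$. On a likely event $\cG$, the iterates converge to a point $\theta_\infty$ with $a=c=0$, $bA=M_*$ and $\|\theta_\infty-\theta_*\|\lesssim\eta^{1/50}$. The bounds \eqref{eq:rates} hold, with $\poly$ in place of $R^k$, whenever $n^{9/10}\ge2\max(n',t_0)$.
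\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n'$ be the first step at which $\min_\pm\|\theta_{n'}\pm\theta_*\|\le\eta^{1/25}$. Under (b), apply Lemma~\ref{lem:track} with $n=0$. Under (a), apply it at the first step at which the conclusion of Lemma~\ref{lem:align} holds, using the strong Markov property. In both cases it is likely that $n'\le\poly(t_0+\log_+^3(1/\|\theta_0\|))$. On this event, condition on the past and apply Lemma~\ref{lem:local}. The sign does not matter, because SGD commutes with $\theta\mapsto-\theta$. The total failure probability and the distance of the limit from $\pm\theta_*$ are at most $\poly\eta^\epsilon$, which is at most $t_0^{-1/k}$ for large $k$.
\end{proof}

\section{Conclusion and future work}

We showed that plain SGD trains all weights of an LSA layer to a global minimum from polynomially many prompts, with the first-order error of least squares. Exact balance, vanishing off-diagonal blocks and Gaussian data are not needed.

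The exponent $k$ is large, and we have not tried to optimize it. Finding the true length of the burn-in, and matching the dimension-free bounds of~\cite{wu}, are natural next steps. Our theorem also does not cover unstructured initializations of large norm, tasks without sign symmetry, or deeper networks.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove the five lemmas in turn. A subscript $t$ on $X$, $Q$ or $Y$ refers to the example drawn at step $t$, and $\E_{t-1}$ conditions on the earlier examples.

\subsection{Proof of Lemma~\ref{lem:structure}}

Since $f_{J\theta}=-f_\theta$, we have $JQJ=-Q$, so $QJ$ is antisymmetric. Negating the labels negates $y$ and $m$ and fixes $S$, $q$ and $x$. Hence $y-f_\vartheta$ is orthogonal to $a'^\top SA'x+b'q\,c'^\top x$, which gives \eqref{eq:corr}. At $\vartheta=\theta_*$ we have $G=0$. Thus $y-f_*$ is orthogonal to every $f_{\theta'}$, which proves the two claims about $f_*$. Differentiating \eqref{eq:corr} in $\theta'$ at $\vartheta$ gives the flow equations.

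The right side of \eqref{eq:corr} is at most $\frac12\|G\|\|\theta'\|^2$ in absolute value, so $\|\E[(y-f_\vartheta)Q]\|_{op}\le\|G\|$. Now \eqref{eq:hess} follows from
\[
\nabla^2L(\theta')=\E[Q\theta'\theta'^\top Q]+\E[(f_{\theta'}-y)Q],\qquad f_{\theta'}-f_\vartheta=\tfrac12(\theta'-\vartheta)^\top Q(\theta'+\vartheta).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:align}}

\paragraph{Step One: The linearized iteration}
Define
\[
U_t=\frac{I+\eta_tY_t}{1+\eta_t\rho},\qquad \Pi_t=\prod_{i\le t}(1+\eta_i\rho),\qquad z_t=U_t\cdots U_1\frac{\theta_0}{\|\theta_0\|}.
\]
The $U_t$ are independent and symmetric. The mean $\E U_t$ fixes $u$ and has norm at most $1-\gamma\rho\eta_t/2$ on $u^\perp$. Also, $\E\|(U_t-\E U_t)\omega\|^2\le R^4\eta_t^2\|\omega\|^2$ for fixed $\omega$.

Let $U$ be a product of distinct $U_t$, in any order. Adding a new factor $U_t$ on the left multiplies $\E\|U\omega-\E U\omega\|^2+\|\omega\|^2$ by at most $1+R^4\eta_t^2$. Therefore
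\begin{equation}\label{eq:prod}
\E\|U\omega-\E U\omega\|^2\lesssim\eta^{1/2}\|\omega\|^2,\qquad \E\|U\omega\|^2\le2\|\omega\|^2 .
\end{equation}

Choose $0=n_0<\dots<n_{21}=\bar n$ so that $\gamma\rho\sum\eta_t$ lies in $[\log(1/\eta),2\log(1/\eta)]$ on each block $(n_{j-1},n_j]$. We have $R^{-2}\le\gamma\rho\le R^2$, and $\eta_t\ge\eta/2$ for $t\le t_0$. Hence
\[
(R^2\eta)^{-1}\le\bar n\le t_0,\qquad \Pi_{\bar n}\le\eta^{-42/\gamma}=t_0^{-28/\gamma}.
\]
The mean of the product over a block has norm at most $\eta^{1/2}$ on $u^\perp$. By \eqref{eq:prod} and Chebyshev's inequality, it is likely that
\begin{equation}\label{eq:block}
\|z_{n_j}-\ip u{z_{n_{j-1}}}u\|\le\eta^{1/5}\|z_{n_{j-1}}\|\qquad(1\le j\le21).
\end{equation}

\paragraph{Step Two: A small-ball estimate}
Let $W$ be the product of $I+\eta_tY_t$ over $p$ consecutive steps $t\le t_0$, where $p\eta R^2\le1$. Fix $\omega,\omega'$ of norm at most $2$ such that $\varsigma=\sd(\omega^\top Y\omega')$ is positive and $\|\omega^\top Y\omega'\|_{L^3}\lesssim\varsigma$. Then for $h>0$,
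\begin{equation}\label{eq:ball}
\Prob(|\omega^\top W\omega'|\le h)\lesssim\frac h{\varsigma\eta\sqrt p}+\frac1{\sqrt p}+\frac{(p\eta)^2}h .
\end{equation}
To see this, expand the product. The terms of degree at least two have total $L^1$ norm at most $4(p\eta R^2)^2$, and Markov's inequality bounds the probability that they exceed $h$. What remains is a constant plus $\sum_t\eta_t\omega^\top Y_t\omega'$. Lemma~\ref{lem:tech}(i) bounds the probability that this lies in $[-2h,2h]$.

\paragraph{Step Three: The noise creates a component along $u$}
We show that $\|z_{\bar n}\|\ge\eta^2$ is likely. Let $p_1=\lceil\eta^{-1/2}\rceil$, $p_2=\lceil\eta^{-1/20}\rceil$ and $p=p_1+p_2$. Then $p<\bar n$ and $\Pi_p\le2$. The vector $\tilde u=U_{p+1}\cdots U_{\bar n}u$ is independent of the first $p$ examples, and $\ip u{z_{\bar n}}=\ip{\tilde u}{z_p}$. By \eqref{eq:prod} it is likely that $\|\tilde u-u\|\le\eta^{1/5}$. Condition on such a $\tilde u$.

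Write $b(\theta)$ for the $b$ coordinate, and define the linear map $\pi\theta=\theta-\frac{b(\theta)}{b(\tilde u)}J\tilde u$. Then $\|\pi\|_{op}\le3$ and $b(\pi\theta)=0$. By Lemma~\ref{lem:structure}, $\tilde u^\top Y\theta=\tilde u^\top Y\pi\theta$. For $\theta=(a,0,A,c)$,
\[
u^\top Y\theta=2^{-1/2}\,y\,\phi_C(A,a/\rho,c),
\]
so $\sd(u^\top Y\theta)\gtrsim\|\theta\|$ by Assumption~\ref{ass}(iii). Replacing $u$ by $\tilde u$ changes this standard deviation by at most $R^2\eta^{1/5}\|\theta\|$. Thus, for every $\theta$,
\begin{equation}\label{eq:sd}
\sd(\tilde u^\top Y\theta)\gtrsim\|\pi\theta\|,\qquad \|\tilde u^\top Y\theta\|_{L^3}\lesssim\|\pi\theta\|.
\end{equation}

We claim it is likely that $\|z_{p_1}\|\le2$ and $\|\pi z_{p_1}\|\ge\eta^{4/5}$. Since $\E\|z_{p_1}-z_0\|\lesssim p_1\eta$, it is likely that $\|z_{p_1}-z_0\|\le\eta^{1/3}$. This proves the first bound, and also the second when $\|\pi z_0\|\ge\eta^{1/5}$.

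Otherwise $z_0$ is within $O(\eta^{1/5})$ of $\pm Ju$. Let $e$ be the coordinate vector of $c_1$. Then $\|\pi^\top e-e\|=O(\eta^{1/5})$. As $Je=-e$, we have $e^\top YJu=u^\top Ye$, which has standard deviation $\gtrsim1$. Hence $\sd((\pi^\top e)^\top Yz_0)\gtrsim1$. Apply \eqref{eq:ball} to the first $p_1$ steps, with $\omega=\pi^\top e$, $\omega'=z_0$ and $h=2\eta^{4/5}$. Its right side is $\lesssim\eta^{1/20}$, and the claim follows.

Now condition also on such a $z_{p_1}$. Apply \eqref{eq:ball} to the next $p_2$ steps, with $\omega=\tilde u$, $\omega'=z_{p_1}$ and $h=\eta^{9/5}$. By \eqref{eq:sd}, its right side is $\lesssim\eta^{1/40}$. It is therefore likely that $\|z_{\bar n}\|\ge|\ip{\tilde u}{z_p}|\ge\eta^{9/5}/2\ge\eta^2$.

\paragraph{Step Four: Alignment}
Suppose that \eqref{eq:block} holds and $\|z_{\bar n}\|\ge\eta^2$. If $|\ip u{z_{n_{j-1}}}|<\eta^{1/10}\|z_{n_{j-1}}\|$ for every $j$, then $\|z_{\bar n}\|\le(2\eta^{1/10})^{21}<\eta^2$, a contradiction. So for some $j$, the number $\mu=\ip u{z_{n_{j-1}}}$ satisfies $|\mu|\ge\eta^{1/10}\|z_{n_{j-1}}\|$. Each block multiplies the norm by at most $1+\eta^{1/5}$, so $\eta^2/2\le\|z_{n_{j-1}}\|\le2$. Thus
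\begin{equation}\label{eq:aligned}
\|z_{n_j}-\mu u\|\le\eta^{1/10}|\mu|,\qquad \eta^3\le|\mu|\le2 .
\end{equation}

\paragraph{Step Five: The cubic term}
By (a), $\|\theta_0\|\Pi_{\bar n}\le t_0^{-6}$. For $t\le\bar n$, the rescaled iterates $\hat\theta_t=\theta_t/(\|\theta_0\|\Pi_t)$ therefore satisfy
\[
\hat\theta_t=U_t\hat\theta_{t-1}-\varrho_t,\qquad \|\varrho_t\|\le\eta\,t_0^{-12}X_t^2\|\hat\theta_{t-1}\|^3 .
\]
Let $\hat\theta'_t$ follow the same recursion, except that the cubic term is dropped whenever $\|\hat\theta'_{t-1}\|>2t_0$. Unroll this recursion and apply \eqref{eq:prod} to the factors after each step. This gives $\E\|\hat\theta'_t-z_t\|\le16R^2\eta\,t_0^{-8}\le t_0^{-8}$.

By Markov's inequality and a union bound, it is likely that $\|z_t\|\le t_0$ and $\|\hat\theta'_t-z_t\|\le t_0^{-3}=\eta^{9/2}$ for all $t\le\bar n$. Then no term is dropped, so $\hat\theta'=\hat\theta$. Put $\lambda=\|\theta_0\|\Pi_{n_j}\mu$. By \eqref{eq:aligned},
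\[
\|\theta_{n_j}-\lambda u\|\le2\eta^{1/10}|\lambda|,\qquad \eta^3\|\theta_0\|\le|\lambda|\le\eta .
\]
Finally, $L(\lambda u)-L(0)\le-\rho\lambda^2/2+R^2\lambda^4/8<0$, so $\lambda u\in\cB$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

The flow conserves $b^2-\|A\|^2$ and cannot reach the equilibrium $0$ in finite time. Hence $b=\|A\|>0$, $\|\vartheta\|=\sqrt2\,b$, and $M=bA$ has norm $b^2$. Write $F(s)=F(M(s))$ for the loss at time $s$. Then
\begin{equation}\label{eq:basic}
|\dot b|\le b\|G\|,\qquad -\dot F\ge b^2\|G\|^2 .
\end{equation}
The first inequality gives $\|\vartheta\|\le\Phi$. The loss never exceeds $L(0)$, so $\ip CM\ge\|M\|^2/(2R^2)$. Thus $\ip CA\ge0$ and $b^2\le2R^2\rho$. In particular, $\|G\|\le\bar g$ for some $1\le\bar g\lesssim1$.

\paragraph{Step One: Leaving the origin}
Let $p=b+\ip CA/\rho$, so that $b\le p\le2b$. We have
\[
\dot p=\ip{A+bC/\rho}{C-\cH M}\ge\rho p-2R^2b^3,\qquad\text{so}\qquad \dot p/p\ge\rho-2R^2b^2 .
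\]
Let $b_1=\sqrt\rho/(2R)$, and let $s_0\ge0$ be the first time at which $b\ge b_1$. If $s_0>0$, then $\dot p/p\ge\rho/2$ on $[0,s_0]$. This gives
\[
s_0\le\frac2\rho\log\frac{2b_1}{b(0)},\qquad \int_0^{s_0}b^2\le\frac{p(s_0)^2}\rho\le R^{-2}.
\]
Since $\|G\|\le\rho+R^2b^2\le\dot p/p+3R^2b^2$, we get $\Phi\le2\sqrt2\,e^3b$ on $[0,s_0]$. So $\int_0^{s_0}\Phi^2\lesssim1$ and $\Phi(s_0)\lesssim1$. Both bounds also hold if $s_0=0$.

Because $\dot p>0$ whenever $p\le b_1$, we have $b\ge b_1/2$ after $s_0$. By \eqref{eq:basic} and $F-L_*\le R^2\|G\|^2/2$, the excess loss then decays exponentially at a rate $\gtrsim1$. So $\|G\|$ and $\|M-M_*\|$ are $\lesssim e^{-\nu(s-s_0)}$ for some $\nu\gtrsim1$. The same holds for $\|\vartheta-\theta_*\|$, since $b=\|M\|^{1/2}$ and $A=M/b$.

Choose $1\le\bar s\lesssim1$ with $\int_{s_0+\bar s}^\infty\|G\|\le1$. It remains to prove
\begin{equation}\label{eq:log}
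\int_{s_0}^{s_0+\bar s}\|G\|=O(\log R).
\end{equation}

\paragraph{Step Two: A scale-invariant inequality}
Since $G=-\nabla F(M)$ and $F$ is convex, for any fixed $M'$,
\[
\frac{d}{ds}\Big(\frac{b^3}3-\ip A{M'}\Big)=b\ip G{M-M'}\le-b\,\big(F(M)-F(M')\big).
\]
Let $s'<s<s''$. Take $M'=M(s'')$, integrate over $[s',s]$, and use that the loss is nonincreasing:
\begin{equation}\label{eq:three}
0\le\big(F(s)-F(s'')\big)\int_{s'}^sb\le\frac{b(s')^3-b(s)^3}3+\big(b(s')+b(s)\big)b(s'')^2 .
\end{equation}
Suppose that $\max b\le27\min b$ on $[s',s'']$. The right side of \eqref{eq:three} is at most $\frac73\max b^3$. By Cauchy--Schwarz and \eqref{eq:basic},
\begin{equation}\label{eq:scale}
\Big(\int_s^{s''}\|G\|\Big)^2\le\frac{(s''-s)(F(s)-F(s''))}{\min b^2}\le3^{10}\,\frac{s''-s}{s-s'} .
\end{equation}
Split $[s,s'']$ at the points $s'+2^i(s-s')$ and apply \eqref{eq:scale} to each piece. This yields
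\begin{equation}\label{eq:dyadic}
\int_s^{s''}\|G\|\le3^5\Big(1+\log_2\frac{s''-s'}{s-s'}\Big).
\end{equation}

\paragraph{Step Three: Summing over scales}
Let $s_j$ be the first time after $s_{j-1}$ at which $b$ equals $3b(s_{j-1})$ or $b(s_{j-1})/3$. Let $s_1,\dots,s_{j_*}$ be those times that do not exceed $s_0+\bar s$, and let $\delta_j=s_j-s_{j-1}$.

A rise is never followed by a fall: if $b(s)=3b(s')=3b(s'')$, then the right side of \eqref{eq:three} is negative. Since $b_1/2\le b\le R\sqrt{2\rho}$, it follows that $j_*=O(\log R)$.

By \eqref{eq:basic}, $\int_{s_{j-1}}^{s_j}\|G\|\ge\log3>1$. Thus $1/\bar g\le\delta_j\le\bar s$. On two consecutive intervals, $b$ varies by a factor of at most $27$. So for $2\le j\le j_*$, \eqref{eq:scale} gives $\delta_j/\delta_{j-1}\ge3^{-10}$. Then \eqref{eq:dyadic} gives
\[
\int_{s_{j-1}}^{s_j}\|G\|\le3^5\Big(1+\log_2(1+3^{10})+\log_2\frac{\delta_j}{\delta_{j-1}}\Big).
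\]
The last term telescopes, so these integrals sum to $O(j_*+\log(\bar g\bar s))=O(\log R)$.

At most two pieces remain: the first interval and $[s_{j_*},s_0+\bar s]$. On each, the first $1/\bar g$ units of time contribute at most $1$. By \eqref{eq:dyadic}, the rest contributes at most $3^5(1+\log_2(\bar g\bar s))$. This proves \eqref{eq:log}. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

By symmetry, assume that $\vartheta$ has $b>0$, and apply Lemma~\ref{lem:flow} to the flow from $\vartheta$. For $t\ge n$ put
\[
\tau_t=\sum_{i=n+1}^t\eta_i,\qquad \Phi_t=\Phi(\tau_t),\qquad e_t=\theta_t-\vartheta(\tau_t),\qquad \beta_t=\|e_t\|^2/\Phi_t^2 .
\]
Let $n'$ be the first $t$ with $\tau_t\ge s_0+\nu^{-1}\log(1/\eta)$. Since $\tau_t\ge3t^{1/3}-3(2t_0+1)^{1/3}$, this $n'$ obeys the stated bound. Also, $\|\vartheta(\tau_{n'})-\theta_*\|\lesssim\eta$.

Suppose that $\beta_{t-1}\le\eta^{1/10}$. Let $H_t$ be the average of $\nabla^2L$ over the segment from $\vartheta(\tau_{t-1})$ to $\theta_{t-1}$. Then
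\[
e_t=(I-\eta_tH_t)e_{t-1}+\varrho_t-\eta_t\big(g_t(\theta_{t-1})-\nabla L(\theta_{t-1})\big),
\]
where $\varrho_t$ is the deterministic error of one Euler step along the flow. As $\|\ddot\vartheta\|\lesssim\|\vartheta\|$, we have $\|\varrho_t\|\lesssim\eta_t^2\Phi_t$. The last term is conditionally centered. Its conditional second moment is $\lesssim\eta_t^2\Phi_t^2$, because $\|\theta_{t-1}\|\le2\Phi_{t-1}\lesssim1$.

By \eqref{eq:hess}, the spectrum of $H_t$ lies in $[-\|G(\tau_{t-1})\|-3R^2\eta^{1/20}\Phi_{t-1}^2,\ \poly]$. Since $\|\dot G\|\lesssim1$,
\[
\|I-\eta_tH_t\|_{op}\le\frac{\Phi_t}{\Phi_{t-1}}\exp(\epsilon_t),\qquad \epsilon_t=\poly\big(\eta_t^2+\eta^{1/20}\eta_t\Phi_{t-1}^2\big).
\]
As $\Phi$ is nondecreasing, $\sum_{n<t\le n'}\eta_t\Phi_{t-1}^2\le\int_0^{\tau_{n'}}\Phi^2\lesssim\log(1/\eta)$. Hence $\sum_{n<t\le n'}\epsilon_t\le1$. Combining these bounds gives
\[
\E_{t-1}\beta_t\le\exp(2\epsilon_t)\beta_{t-1}+\poly\eta_t^2 .
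\]
So $\beta_t\exp(-2\sum_{n<i\le t}\epsilon_i)+\poly\sum_{i>t}\eta_i^2$ is a nonnegative supermartingale when stopped at $n'$ or at the first step with $\beta_t>\eta^{1/10}$. Its initial value is $\lesssim\eta^{1/5}$. By Lemma~\ref{lem:tech}(ii), it is likely that $\beta_t\le\eta^{1/10}$ for all $n\le t\le n'$. Then $\|\theta_{n'}-\theta_*\|\le\poly\eta^{1/20}\le\eta^{1/25}$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

\paragraph{Step One: Local geometry}
Let $\cE=L-L_*$ and $\Delta(\theta)=\|K\|^2-\|v\|^2=-\theta^\top J\theta$. For $b>0$, put
\[
\theta^\circ=(0,b,M_*/b,0),\qquad \xi(\theta)=(D,\alpha,\chi)=(bA-M_*,\ a/b,\ bc).
\]
The point $\theta^\circ$ is a global minimizer. By \eqref{eq:model}, $f_\theta-f_*=\phi+\psi$, where $\phi=\phi_{M_*}(\xi)$ and $\psi=m^\top\alpha\chi^\top x+\alpha^\top SDx$. Note that $|\psi|\le X\|\xi\|^2$.

Choose $r\le1$ with $r\gtrsim1$ such that $b\in[b_*/2,2b_*]$ and $\|\xi\|\le1/(8R^2)$ on the ball $\mathcal N$ of radius $2r$ around $\theta_*$. On $\mathcal N$ we have $\|\psi\|_{L^2}\le\|\phi\|_{L^2}/8$. So $\sqrt\cE$, $\|\xi\|$ and $\|\theta-\theta^\circ\|$ agree there up to factors $\poly$.

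The map $\xi$ is linear along the line from $\theta^\circ$ to $\theta$. Hence
\[
\ip{\nabla L(\theta)}{\theta-\theta^\circ}=\E[(\phi+\psi)(\phi+2\psi)]\ge\tfrac58\|\phi\|_{L^2}^2\gtrsim\|\xi\|^2 .
\]
Together with $\nabla L(\theta)=\E[(f_\theta-f_*)Q\theta]$, this gives
\begin{equation}\label{eq:pl}
\cE\lesssim\|\nabla L\|^2\lesssim\cE\qquad\text{on }\mathcal N .
\end{equation}
Next, $|\Delta(\theta)-(b_*^4/b^2-b^2)|\lesssim\|\xi\|$, and the function of $b$ in parentheses has derivative at most $-b_*$. Thus, for $\theta,\theta'\in\mathcal N$,
\begin{equation}\label{eq:dist}
\|\theta-\theta'\|\lesssim|\Delta(\theta)-\Delta(\theta')|+\sqrt{\cE(\theta)}+\sqrt{\cE(\theta')} .
\end{equation}

\paragraph{Step Two: The iterates stay near $\theta_*$}
Let $T$ be the first $t\ge n'$ with $\|\theta_t-\theta_*\|>r$. Abbreviate $\cE_t=\cE(\theta_t)$ and $g_t=g_t(\theta_{t-1})$. For $n'<t\le T$ we have $\|g_t\|\lesssim X_t^2$. Taylor's formula for the quartic $L$ gives
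\[
0\le\cE_t\le\cE_{t-1}-\eta_t\ip{\nabla L(\theta_{t-1})}{g_t}+\poly\eta_t^2(1+X_t^8).
\]
Square this, and use \eqref{eq:pl} and Young's inequality. For some $\nu'\gtrsim1$ with $\nu'\le1$, we obtain on $\{T\ge t\}$
\begin{equation}\label{eq:descent}
\E_{t-1}\cE_t^2\le(1-2\nu'\eta_t)\cE_{t-1}^2+\poly(\eta_t^2\cE_{t-1}+\eta_t^4)\le(1-\nu'\eta_t)\cE_{t-1}^2+\poly\eta_t^3 .
\end{equation}
Lemma~\ref{lem:structure} gives $\theta_{t-1}^\top Jg_t=0$, so
\begin{equation}\label{eq:imb}
|\Delta(\theta_t)-\Delta(\theta_{t-1})|\le\eta_t^2\|g_t\|^2 .
\end{equation}

By \eqref{eq:descent}, $\cE_{t\wedge T}^2+\poly\sum_{i>t}\eta_i^3$ is a nonnegative supermartingale, with initial value $\lesssim\eta^{4/25}$. By Lemma~\ref{lem:tech}(ii) and Markov's inequality, the event
\[
\cG=\Big\{\sup_{n'\le t\le T}\cE_t^2\le\eta^{2/25},\quad \sum_{n'<t\le T}\eta_t^2\|g_t\|^2\le\eta^{1/4}\Big\}
\]
is likely. On $\cG$, each step up to $T$ has length at most $\eta^{1/8}\le r$, so all these iterates lie in $\mathcal N$. Then \eqref{eq:dist} and \eqref{eq:imb} give $\|\theta_t-\theta_*\|\le\poly\eta^{1/50}<r$ for $n'\le t\le T$. Therefore $T=\infty$ on $\cG$.

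\paragraph{Step Three: The last iterate}
Let $\mu_t=\E[\cE_t^2\one_{T>t}]$. By \eqref{eq:descent}, $\mu_t\le(1-\nu'\eta_t)\mu_{t-1}+\poly\eta_t^3$. Since $\eta_t^2/\eta_{t-1}^2\ge1-\frac4{3(t+t_0)}\ge1-\nu'\eta_t/2$, induction gives
\[
\mu_t\le\exp\Big(-\nu'\sum_{n'<i\le t}\eta_i\Big)+\poly\eta_t^2 .
\]
For $t\ge2\max(n',t_0)$ the sum is at least $t^{1/3}/4$, and so
\begin{equation}\label{eq:mu}
\mu_t\lesssim t^{-4/3}.
\end{equation}
This proves the first bound in \eqref{eq:rates}.

The supermartingale of Step Two converges almost surely. By \eqref{eq:mu} and Fatou's lemma, $\cE_t\to0$ on $\cG$, after removing a null set. By \eqref{eq:imb}, $\Delta(\theta_t)$ also converges on $\cG$. So $\theta_t$ is Cauchy by \eqref{eq:dist}, and its limit has $\xi=0$.

\paragraph{Step Four: The averaged iterate}
Let $l=\lceil n^{9/10}\rceil\ge2\max(n',t_0)$, and note that $n-l\ge n/2$. On $\{T>l\}$, put $e_t=\theta_t-\theta_l^\circ$ for $t\ge l$. By \eqref{eq:dist}, \eqref{eq:imb}, \eqref{eq:mu} and Minkowski's inequality,
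\begin{equation}\label{eq:fourth}
\|e_t\one_{T>t}\|_{L^4}\lesssim l^{-1/3}+\sum_{i>l}\eta_i^2\lesssim l^{-1/3}.
\end{equation}

Let $\mathsf D$ be the Jacobian of $\xi$ at $\theta_l^\circ$. Its block in the variables $(A,a,c)$ is diagonal with entries $b$ and $1/b$, so $\|\mathsf D^\top\omega\|\gtrsim\|\omega\|$ for all $\omega$. Let $\zeta_t$ be the value of $(y-f_*)\Sigma^{-1/2}\varphi$ at step $t$. These vectors are i.i.d., with $\E\|\zeta_t\|^2=V\lesssim1$. They are centered, by the optimality of $M_*$ and sign symmetry. Since $Q\theta_l^\circ=\mathsf D^\top\varphi$,
\[
H:=\nabla^2L(\theta_l^\circ)=\mathsf D^\top\Sigma\mathsf D,\qquad g_t(\theta_l^\circ)=-\mathsf D^\top\Sigma^{1/2}\zeta_t .
\]
For $t>l$, the update \eqref{eq:sgd} can be rearranged as
\begin{align*}
He_{t-1}+g_t(\theta_l^\circ)={}&\frac{e_{t-1}-e_t}{\eta_t}-\big[\nabla L(\theta_{t-1})-He_{t-1}\big]\\
&-\big[g_t(\theta_{t-1})-g_t(\theta_l^\circ)-\nabla L(\theta_{t-1})\big].
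\end{align*}
Sum over $l<t\le n$ and multiply by $\one_\cG$. We bound the three resulting sums in $L^2$, using \eqref{eq:fourth}.
\begin{itemize}
\item Summation by parts bounds the first by $\poly\eta_n^{-1}l^{-1/3}\lesssim n^{11/30}$.
\item The terms of the second are $\lesssim\|e_{t-1}\|^2$, so it is $\lesssim nl^{-2/3}\le n^{2/5}$.
\item The terms of the third, multiplied by $\one_{T\ge t}$, are martingale differences. So it is $\lesssim n^{1/2}l^{-1/3}\le n^{1/5}$.
\end{itemize}
Put $\bar e=\bar\theta_n-\theta_l^\circ$ and $\bar\zeta=\frac1{n-l}\sum_{l<t\le n}\zeta_t$. The left side has average $\mathsf D^\top\Sigma^{1/2}(\Sigma^{1/2}\mathsf D\bar e-\bar\zeta)$, so
\[
\|(\Sigma^{1/2}\mathsf D\bar e-\bar\zeta)\one_\cG\|_{L^2}\lesssim n^{-3/5}.
\]
On a new example, $f_{\bar\theta_n}-f_*=\ip\varphi{\mathsf D\bar e}+\frac12\bar e^\top Q\bar e$. Hence $\sqrt{2\cE(\bar\theta_n)}$ differs from $\|\Sigma^{1/2}\mathsf D\bar e\|$ by at most $R\|\bar e\|^2$. Using \eqref{eq:fourth} again,
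\begin{equation}\label{eq:expansion}
\Big\|\Big(\sqrt{2\cE(\bar\theta_n)}-\|\bar\zeta\|\Big)\one_\cG\Big\|_{L^2}\lesssim n^{-3/5}.
\end{equation}
Since $\E\|\bar\zeta\|^2=V/(n-l)$, we conclude that
\[
2\,\E[\cE(\bar\theta_n)\one_\cG]\le\Big(\sqrt{V/(n-l)}+\poly n^{-3/5}\Big)^2\le V/n+\poly n^{-11/10}.
\]
\qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

In this section, $\lesssim$ hides factors $(d\kappa)^{O(1)}$.

\paragraph{Step One: Symmetry and moments}
Condition (i) follows from the symmetry $w\mapsto-w$. We have $\|X\|_{L^{16}}\lesssim1$ by $\|Z\|_{op}\le\tr Z$ and the inequalities of H\"older and Minkowski. Let $\widehat\Lambda=\frac1N\sum_ix_ix_i^\top$, so that $m=\widehat\Lambda w$. Then $C=\Lambda^2$. As in~\cite{zfb}, Isserlis' formula gives $\E mm^\top=\E\widehat\Lambda^2=\Gamma\Lambda$. Hence $\cH M=\Gamma\Lambda M\Lambda$ and $M_*=\Gamma^{-1}$. Also $\rho\ge\kappa^{-2}$, and since $d\ge2$,
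\[
\gamma\ge1-(1+\kappa^{-8})^{-1/2}\ge\kappa^{-8}/4 .
\]

\paragraph{Step Two: Nondegeneracy}
Let $B$ be $\Gamma^{-1}$ or $\Lambda^2$. Both are positive definite, with eigenvalues $\gtrsim1$. The function $\psi=\E[\phi_B(\xi)\mid w,x]$ equals
\[
\psi=w^\top\Lambda Dx+(w^\top\Lambda w-\tr\Lambda)\chi^\top x+\big[\psi_0+(\tr\Lambda)\chi^\top x\big],
\]
where $\psi_0=\alpha^\top\Lambda Bx+\frac1N(\alpha^\top x)(x^\top Bx)$. The three terms are orthogonal. The first two have norms $\|\Lambda D\Lambda^{1/2}\|$ and $(2\tr\Lambda^2)^{1/2}\|\Lambda^{1/2}\chi\|$. So $\|D\|$, $\|\chi\|$ and $\|\psi_0\|_{L^2}$ are all $\lesssim\|\psi\|_{L^2}$. Moreover, $\E[\psi_0\,\alpha^\top x]\ge\alpha^\top\Lambda B\Lambda\alpha$ gives $\|\alpha\|\lesssim\|\psi_0\|_{L^2}$. Thus
\[
\|\phi_B(\xi)\|_{L^2}\ge\|\psi\|_{L^2}\gtrsim\|\xi\|,
\]
which proves the first half of (iii).

Since $y$ is a function of $(w,x)$, we have $\sd(y\phi_B(\xi))\ge\sd(y\psi)$. The polynomial $\psi$ has degree at most three, so Lemma~\ref{lem:tech}(iii) gives, for $h>0$,
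\[
\E\psi^2\le h^{-2}\E(y\psi)^2+27\,\Prob(|y|\le h)^{1/2}\,\E\psi^2 .
\]
Given $w$, the label $y$ is a centered Gaussian with variance at least $w_1^2/\kappa$. Taking $h$ to be a small absolute multiple of $\kappa^{-1/2}$ therefore yields $\|y\psi\|_{L^2}\gtrsim\|\psi\|_{L^2}$.

Finally, $y\psi$ is a polynomial of degree at most five in $2d$ standard Gaussians, and it vanishes at the origin. Expand it in orthonormal Hermite polynomials. At most $(2d+1)^5$ of them appear, and each has absolute value at most one at the origin. Evaluating there and using Cauchy--Schwarz gives $|\E y\psi|\le(2d+1)^{5/2}\sd(y\psi)$. So $\sd(y\psi)\gtrsim\|y\psi\|_{L^2}\gtrsim\|\xi\|$, which completes (iii).

\paragraph{Step Three: The constant $V$ and the initializations}
The residual $y-f_*$ is a Gaussian polynomial of degree four, with second moment $2L_*$. Each of the $d(d+2)$ coordinates of $\Sigma^{-1/2}\varphi$ has degree at most five and second moment one. Cauchy--Schwarz and Lemma~\ref{lem:tech}(iii) give $V\le3^4\cdot2L_*\cdot3^5d(d+2)$.

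For $P=\Theta\Theta^\top$ we have $0\preceq P\preceq I$. Hence $\tr(\Gamma\Lambda P\Lambda P)\le\|\Gamma\|_{op}\tr(\Lambda P\Lambda P)\le\|\Gamma\|_{op}\tr(\Lambda^2P)$, and
\[
F(\sigma^2P)-F(0)\le\sigma^2\tr(\Lambda^2P)\big(\tfrac12\sigma^2\|\Gamma\|_{op}-1\big)\le0 .
\]
The point $(0,\sigma,\sigma P,0)$ is balanced, so it lies in $\cB$. \qed

\section{Technical lemmas}

We use three classical results.

\begin{lemma}\label{lem:tech}
\begin{enumerate}
\item[(i)] (Berry--Esseen; \cite[Section XVI.5]{feller}.) Let $\zeta_i$ be independent centered real random variables with total variance $s^2>0$. The distribution function of $\sum_i\zeta_i/s$ is uniformly within $6s^{-3}\sum_i\E|\zeta_i|^3$ of the standard normal one.
\item[(ii)] (Ville's inequality.) A nonnegative supermartingale $(\Xi_t)_{t\ge0}$ satisfies $\Prob(\sup_t\Xi_t\ge h)\le\E\Xi_0/h$ for all $h>0$.
\item[(iii)] (Hypercontractivity; \cite[Chapters 9 and 11]{odonnell}.) A polynomial $\psi$ of degree at most $j$ in Gaussian variables satisfies $\|\psi\|_{L^4}^2\le3^j\|\psi\|_{L^2}^2$.
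\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}\small
\bibitem{ahn} K. Ahn, X. Cheng, H. Daneshmand and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
\bibitem{azulay} S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.
\bibitem{boursier} E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784.
\bibitem{desa} C. De Sa, K. Olukotun and C. R\'e. Global convergence of stochastic gradient descent for some non-convex matrix problems. ICML, 2015.
\bibitem{dereich} S. Dereich and S. Kassing. Central limit theorems for stochastic gradient descent with averaging for stable manifolds. arXiv:1912.09187.
\bibitem{elkabetz} O. Elkabetz and N. Cohen. Continuous vs.\ discrete optimization of deep neural networks. NeurIPS, 2021.
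\bibitem{fehrman} B. Fehrman, B. Gess and A. Jentzen. Convergence rates for the stochastic gradient descent method for non-convex objective functions. JMLR, 2020.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley, 1971.
\bibitem{garg} S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
\bibitem{goel} G. Goel, M. Soltanolkotabi and P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
\bibitem{gupta} C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.
\bibitem{jain} P. Jain, C. Jin, S. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT, 2016.
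\bibitem{jin} Y. Jin, K. Balasubramanian and L. Lai. In-context learning for mixture of linear regressions: existence, generalization and training dynamics. arXiv:2410.14183.
\bibitem{mahankali} A. Mahankali, T. Hashimoto and T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{oswald} J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
\bibitem{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability, 1990.
\bibitem{polyak} B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.
\bibitem{stoger} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
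\bibitem{wu} J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu and P. Bartlett. How many pretraining tasks are needed for in-context learning of linear regression? ICLR, 2024.
\bibitem{yau} M. Yau et al. Learning linear attention in polynomial time. Preprint, 2024.
\bibitem{zfb} R. Zhang, S. Frei and P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024. arXiv:2306.09927.
\bibitem{yedi} Y. Zhang, A. Singh, P. Latham and A. Saxe. Training dynamics of in-context learning in linear attention. ICML, 2025.
\end{thebibliography}

\end{document}
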